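# The critical sampling density for conjugate and vector-valued phase retrieval in a shift-invariant space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a sharp necessary density condition for the phaseless sampling of $\mathbb R^d$-valued functions in a shift-invariant space whose generator has support length $L$. Conjugate phase retrieval is the case $d=2$. Let $2^\nu$ be the largest power of two dividing $L$, and assume $L-2^\nu\ge 2d$. Then every stable scheme of local samples, including every Hermite scheme, has density at least $2d$. Below that density almost every scheme fails even to give uniqueness. Conversely, $2d$ random point samples per unit interval are stable for B-splines and for all locally retrievable piecewise analytic generators. For these generators the critical density of conjugate phase retrieval is therefore exactly $4$ whenever $L\ge5$ is not a power of two. The lower bound comes from a Stiefel–Whitney class on a chain of Grassmannians.

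**Keywords** conjugate phase retrieval; shift-invariant space; B-spline; necessary density; Stiefel–Whitney class.

## 1. Introduction

This paper asks how few phaseless samples per unit length can determine the functions in

$$\mathcal S_d(\phi):=\Big\{\sum_{k\in\mathbb Z}c_k\phi(\cdot-k),\ c_k\in\mathbb R^d\Big\}$$

up to an orthogonal transformation of $\mathbb R^d$. The generator $\phi$ is real-valued, continuous and supported in $[0,L]$, with $L\ge2$. For $d=1$ the problem is sign retrieval. For $d=2$ it is the recovery of a complex function up to a unimodular constant and conjugation, known as conjugate phase retrieval [11, 16]. The formulation for general $d$ is due to Chen, Cheng and Sun [6].

Chen and Wang [8] described the conjugate phase retrievable functions in such spaces. They showed that these functions are determined by point samples of density $L(L+1)/2$ if $\phi$ has a spanning property, and by Hermite samples of density $4L-6$ if $\phi$ is the B-spline $B_L$. Schemes using relative magnitudes are studied in [10]. Density $3$ is known to suffice for two weaker tasks: recovering generic bandlimited functions [16], and recovering a fixed causal signal with probability one for certain complex generators [18].

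Much less is known about necessary conditions in the spirit of Landau [17]. For sign retrieval the critical density is $2$ for splines, by a theorem of W. Sun [20], and for the Gaussian generator [13]. For general compactly supported generators, density at least $1$ is necessary [7, 9]. In finite dimensions, nearly sharp lower bounds come from topology [14, 15, 21]. Those bounds do not transfer to $\mathcal S_d(\phi)$. They produce two inequivalent functions with equal samples, and here such pairs exist at every density, since one may change the sign of one of two distant bumps. In fact $L$ suitable samples per interval always determine the retrievable functions, however large $d$ is.

In Section 2 we characterize stable sampling schemes through banded matrices of bounded inertia, see Theorem 2.1. Section 3 contains the main result, Theorem 3.1. Put

$$L^*:=L-2^\nu,\qquad 2^\nu\text{ the largest power of two dividing }L.$$

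If $L^*\ge2d$, then any $s$ consecutive unit intervals must carry at least $2ds-L(L-1)/2$ samples. With fewer, no scheme is stable, and almost every scheme fails to determine some compactly supported retrievable function. The same proof shows that ordinary complex phase retrieval from local samples needs density $4$ unless $L$ is a power of two, see Theorem 3.4.

In Section 4 we show that point samples attain the density $2d$, see Theorem 4.1. Derivative samples therefore cannot lower the critical density when $L^*\ge 2d$.

For $d=2$, the condition $L^*\ge4$ says that $L\ge5$ is not a power of two. The bound $4$ is false for $L\le4$. For $L=8,16,\dots$ we only place the critical density between $4-7/(L+1)$ and $4$. We also do not exclude exceptional unstable schemes of density below $2d$ that give uniqueness.

## 2. Stable phaseless sampling in a vector-valued shift-invariant space

Let $I_j=(j,j+1)$, $N_j=\{j-L+1,\dots,j\}$ and $N_j'=N_j\cap N_{j+1}$. Put $V_j=\mathbb R^{N_j}$ and $V_j'=\mathbb R^{N_j'}$, and write $e_k$ for the unit vectors. We always assume that the components of $\Phi_j(x)=(\phi(x-k))_{k\in N_j}$ are linearly independent on $I_j$.

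A *scheme* $\Lambda$ is a sequence of finite families $\Lambda_j\subset V_j$. The samples of $f=\sum_k c_k\phi(\cdot-k)$ are the Euclidean norms

$$|\lambda(f)|:=\Big|\sum_{k\in N_j}\lambda_kc_k\Big|,\qquad \lambda\in\Lambda_j,\ j\in\mathbb Z.$$

The point sample at $\gamma\in I_j$ corresponds to $\lambda=\Phi_j(\gamma)$. Derivatives and averages on $I_j$ are also of this form. The lower density of $\Lambda$ is

$$D^-(\Lambda):=\liminf_{s\to\infty}\ \inf_{k\in\mathbb Z}\ \frac1s\sum_{j=k+1}^{k+s}\#\Lambda_j.$$

A *band* is a sequence $X=(X_j)$ of symmetric matrices, with $X_j$ indexed by $N_j$, such that $X_j$ and $X_{j+1}$ have the same restriction $X_j'$ to $N_j'$. We use the following terms.

- $X$ is *supported on* $[b,t]$ if $X_j=0$ for $j\notin[b,t]$.
- $\Lambda$ *annihilates* $X$ if $\lambda^TX_j\lambda=0$ for all $j$ and all $\lambda\in\Lambda_j$.
- A symmetric matrix is *balanced* if it has at most $d$ positive and at most $d$ negative eigenvalues. A band is balanced if all its blocks are.

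We also put $h_X(x)=\Phi_j(x)^TX_j\Phi_j(x)$ for $x\in I_j$.

The Gram band of $f$ is $G(f)_j=(\langle c_k,c_l\rangle)_{k,l\in N_j}$. Thus $|\lambda(f)|^2=\lambda^TG(f)_j\lambda$, and every band $G(f)-G(g)$ is balanced. We call $f$ *retrievable* if $G(g)=G(f)$ implies $g=Uf$ for an orthogonal matrix $U$. No scheme can determine any other function. The space is *locally retrievable* if $|f|=|g|$ on $I_j$ implies $G(f)_j=G(g)_j$. This holds under the spanning property of [8], namely that the matrices $\Phi_j(x)\Phi_j(x)^T$ span all symmetric matrices. For $d=2$ and a locally retrievable space, the retrievable functions are the subject of [8, Theorem 2.1].

We call $\Lambda$ *stable* if for every finite interval $J\subset\mathbb Z$ there is a constant $C_J$ such that

$$\sup_j\|G(f)_j-G(g)_j\|\le C_J\sup_{\lambda\in\Lambda}\Big||\lambda(f)|^2-|\lambda(g)|^2\Big|\tag{2.1}$$

for all $f,g$ with coefficients supported in $J$. In finite-dimensional phase retrieval the analogous inequality follows from uniqueness [2]. If $d<L$, generic coefficients on $J$ give a retrievable function, so it makes no difference to require (2.1) only for retrievable $f,g$.

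Suppose that $\phi$ is *piecewise analytic*, that is, real-analytic on each $I_j$. The first nonzero block of a finitely supported band $X$ vanishes outside its last row and column. On that interval $h_X$ is a product of two nonzero analytic functions. Hence for fixed $J$ the left side of (2.1) is equivalent to $\big\||f|^2-|g|^2\big\|_\infty$. Likewise, a compactly supported $f$ is retrievable exactly when $|f|$ determines it.

**Theorem 2.1.** *A scheme is stable if and only if it annihilates no nonzero finitely supported balanced band.*

A balanced band is only required to be a difference of Gram matrices block by block, so the necessity needs an argument. We use two lemmas.

Write $u\odot v=(uv^T+vu^T)/2$. For real sequences $u,v$, let $[u\odot v]$ be the band of restrictions of $u\odot v$. Call $(u,v)$ *admissible for* $[b,t]$ if

- both sequences are supported in $[b-L+1,t]$,
- one of them is supported in $[b,\infty)$, and
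- one of them, possibly the same, is supported in $(-\infty,t-L+1]$.

In that case $[u\odot v]$ is supported on $[b,t]$.

For a subspace $W$ of a coordinate space $V$, let $W\odot V$ be the span of all $w\odot v$ with $w\in W$ and $v\in V$. We say that $W$ *carries* $K$ if $K\in W\odot V$.

**Lemma 2.2.** *A balanced band $X$ supported on $[1,s]$ can be written as $X=\sum_a[u_a\odot v_a]$, where $(u_a,v_a)$ is admissible for an interval $[b_a,t_a]\subset[1,s]$ and the following hold.*

*(a) The $t_a$ are distinct, and the last nonzero entry of $v_a$ is $v_a(t_a-L+1)=1$.*

*(b) At most $d$ of the intervals contain a given $j$. The restrictions to $N_j$ of the corresponding $v_a$ span a carrier $W_j$ of $X_j$.*

*(c) If $e_{j-L+1}\in W_j$, then $j=t_a$ for some $a$. If $e_j\in W_j$, then $j=b_a$ for some $a$ such that $v_a$ is supported in $[b_a,\infty)$.*

**Lemma 2.3.** *A nonzero balanced band supported on $[1,s]$ is a limit of bands $G(f)-G(g)$ supported on $[1,s]$, where $f,g$ have coefficients supported in $[2-L,s]$. If $d<L$, the functions $f$ can be chosen retrievable.*

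*Proof of Theorem 2.1.* If $\Lambda$ annihilates a nonzero finitely supported balanced band, the approximations in Lemma 2.3 violate (2.1). Conversely, the bands $G(f)-G(g)$ in (2.1) lie in the closed cone of balanced bands supported on a fixed interval. If $\Lambda$ annihilates no point of the unit sphere of this cone, then (2.1) follows by compactness. ∎

The space $W\odot V$ is the kernel of $\operatorname{Sym}^2V\to\operatorname{Sym}^2(V/W)$. So $W$ carries $K$ exactly when the quadratic form $K$ vanishes on $W^\perp$. This gives three facts.

- (C1) Every minimal carrier of $K$ has dimension $\kappa(K)$, the larger of the numbers of positive and of negative eigenvalues.
- (C2) $W$ carries $u\odot v$ if and only if $u\in W$ or $v\in W$.
- (C3) Let $p$ delete one coordinate, and let $K'$ be the corresponding restriction of $K$. Then $p$ maps carriers of $K$ to carriers of $K'$, and $p^{-1}$ maps carriers of $K'$ to carriers of $K$. In particular $\kappa(K')\ge\kappa(K)-1$.

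The elimination below is modelled on the interval decomposition of zigzag modules [5].

*Proof of Lemma 2.2.* We first construct the $v_a$ from right to left. On reaching $N_j'$ we have some *open* sequences, defined so far at the indices $\ge j-L+2$. Their restrictions to $N_j'$ form a basis of a minimal carrier $W_j'$ of $X_j'$. We start at $j=s$ with no sequences, since $X_s'=0$.

Let $p:V_j\to V_j'$ be the restriction, and choose a minimal carrier $W_j\subset p^{-1}W_j'$ of $X_j$. By (C3) and minimality, $pW_j=W_j'$. Extend each open sequence by one entry so that its restriction to $N_j$ lies in $W_j$. If $e_{j-L+1}\in W_j$, open a new sequence $v_a=e_{j-L+1}$ and put $t_a=j$. The open sequences now restrict to a basis of $W_j$, and there are at most $d$ of them by (C1).

If $v_a,v_{a'}$ are open and $t_a<t_{a'}$, we may add a multiple of $v_a$ to $v_{a'}$. This changes none of the spaces already constructed, because $v_a$ vanishes from $N_{t_a}'$ onwards. Let $q:V_j\to V_{j-1}'$ be the restriction.

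**Case 1:** $e_j\in W_j$. Among the sequences occurring in the expansion of $e_j$, take the one with the largest $t_a$. By the allowed additions, make it a nonzero multiple of $e_j$ on $N_j$. *Close* it, which means putting $b_a=j$ and extending it by zero to the left. The other sequences give a basis of $W_{j-1}':=qW_j$, which is a minimal carrier by (C3).

**Case 2:** $e_j\notin W_j$. Then $q$ is injective on $W_j$. Choose a minimal carrier $W_{j-1}'\subset qW_j$ of $X_{j-1}'$. By (C3) it has codimension at most one. If the codimension is zero, close nothing. Otherwise take, among the sequences whose restrictions lie outside $W_{j-1}'$, the one with the smallest $t_a$. Use it to move the others into $W_{j-1}'$, and close it.

Since $X_0'=0$, every sequence is eventually closed. Properties (a)–(c) hold by construction.

We now construct the $u_a$ from left to right. Suppose that $X_{j-1}'=\sum u_a\odot v_a$ on $N_{j-1}'$, the sum being over $b_a<j\le t_a$. Set $u_a(j)=0$ provisionally. On $N_j$, the difference $X_j-\sum u_a\odot v_a$ has the form $e_j\odot w$ and is carried by $W_j$.

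In Case 1, the sequence with $b_a=j$ equals $\alpha e_j$ on $N_j$ with $\alpha\ne0$, and we put $u_a=w/\alpha$ there. In Case 2, (C2) gives $w=\sum_{b_a\le j\le t_a}\alpha_av_a$ on $N_j$, and we put $u_a(j)=\alpha_a$. In both cases

$$X_j=\sum_{b_a\le j\le t_a}u_a\odot v_a\quad\text{on }N_j.$$

A term with $t_a=j$ vanishes on $N_j'$, so the induction continues. Setting all unassigned entries to zero gives admissible pairs. ∎

*Proof of Lemma 2.3.* Let $(u,v)$ and $(\tilde u,\tilde v)$ be pairs of nonzero sequences, admissible for $[b,t]$ and $[\tilde b,\tilde t]$, with $t<\tilde b$. Name the factors so that $v$ is supported in $(-\infty,t-L+1]$ and $\tilde u$ in $[\tilde b,\infty)$. No $N_j$ meets both supports, so

$$[(u+\epsilon^{-1}\tilde u)\odot(v+\epsilon\tilde v)]=[u\odot v]+[\tilde u\odot\tilde v]+\epsilon[u\odot\tilde v].\tag{2.2}$$

The pair on the left is admissible for $[b,\tilde t]$. Indeed, if $u$ is supported in $[b,\infty)$, so is the first factor. Otherwise $v$ is supported there, which forces $b\le t-L+1$, and then so is the second factor. The condition at the right end is symmetric.

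Apply Lemma 2.2, and let $r\le\min(d,s)$ be the largest number of intervals $[b_a,t_a]$ with a common point. The intervals can be divided into $r$ families of pairwise disjoint intervals. Repeated use of (2.2) in each family approximates $X$ by $\sum_{i=1}^r[u_i\odot v_i]$, with every pair admissible for $[1,s]$. This band is $G(f)-G(g)$, where the $i$-th components of $f$ and $g$ have coefficients $(u_i+v_i)/2$ and $(u_i-v_i)/2$.

While keeping the pairs admissible, we can perturb each $u_i+v_i$ freely on $[2-L,s-L+1]\cup[1,s]$. If $d<L$, this set contains at least $\min(s,L-1)\ge r$ elements of each $N_j'$, $1\le j\le s$. So we may assume that the coefficients of $f$ on each such $N_j'$ span $\mathbb R^r$.

Now let $G(\tilde f)=G(f)$. On each $N_j$, $1\le j\le s$, the coefficients of $\tilde f$ are the images of those of $f$ under a linear isometry $\mathbb R^r\to\mathbb R^d$. Consecutive isometries agree on a spanning set, and all other coefficients vanish. Hence $f$ is retrievable. ∎

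## 3. A necessary density for (conjugate) phaseless sampling

In this section we prove the lower bound, first for real and then for complex sampling functionals.

### 3.1. The necessary density in $\mathcal S_d(\phi)$

**Theorem 3.1.** *Let $L^*\ge2d$. Suppose that the numbers $n_j=\#\Lambda_j$ satisfy*

$$\sum_{j=k+1}^{k+s}n_j<2ds-\frac{L(L-1)}2\tag{3.1}$$

*for some $k\in\mathbb Z$ and $s\ge1$. Then the following hold.*

*(i) $\Lambda$ is not stable.*

*(ii) For almost every choice of the vectors in $\Lambda_{k+1},\dots,\Lambda_{k+s}$, there are compactly supported $f,g$ with the same samples such that $f$ is retrievable and $g\ne Uf$ for every orthogonal $U$.*

*(iii) Suppose that $\phi$ is piecewise analytic, the space is locally retrievable, and the samples are point samples. Then such $f,g$ exist for a dense set of positions of the points in $I_{k+1},\dots,I_{k+s}$. This set has full measure if $\phi$ is a polynomial on each $I_j$.*

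*In particular, every stable scheme has $D^-(\Lambda)\ge2d$.*

Part (iii) applies, for instance, to the generator $\phi(k+x)=x^{2^k}(1-x)$, $0\le k<L$, $0\le x\le1$, which has the spanning property.

Some condition on $L$ is needed. The samples $|c_k|$ and $|c_k+c_l|$, $0<l-k<L$, form a stable scheme of density $L$. The next example shows that $L\ge2d$ is not enough either.

**Example 3.2.** Let $d=2$ and $L=4$, and start from the scheme just described. In the group of indices $\{1,2,3,4\}$, replace the six samples $|c_k+c_l|$ by the five samples $|2c_k+2c_l-c_m|$ with

$$(k,l,m)=(1,2,3),\ (1,3,2),\ (1,2,4),\ (1,4,2),\ (3,4,1).$$

Do the same in every translate of the group by $4\mathbb Z$. An annihilated band vanishes on the diagonal and between different groups. Within a group, its off-diagonal entries have a common value $a$. That block has eigenvalues $3a,-a,-a,-a$, so it is balanced only if $a=0$. By Theorem 2.1 the scheme is stable, and its density is $15/4$.

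For $d=2$ and any $L$, consider the bands whose nonzero entries all lie in the rows or columns with index $1$ or $2$. They are balanced, are supported on $L+1$ intervals, and form a linear space of dimension $4L-3$. So every stable scheme has $D^-(\Lambda)\ge4-7/(L+1)$, also when $L$ is a power of two.

To prove Theorem 3.1 we need the following proposition, whose proof is given in the next subsection.

**Proposition 3.3.** *Let $L^*\ge2d$, and let $m<2ds$ linear functionals on $\bigoplus_{j=1}^s\operatorname{Sym}^2V_j$ be given. Then they have a common zero $(X_1,\dots,X_s)\ne0$ such that all $X_j$ are balanced, $X_j$ and $X_{j+1}$ agree on $N_j'$ for $j<s$, and $X_s$ vanishes on $N_s'$.*

*Proof of Theorem 3.1.* We may take $k=0$. Vanishing of $X_1$ on $N_0'$ amounts to $L(L-1)/2$ linear conditions. So by Proposition 3.3, any fewer than $2ds-L(L-1)/2$ linear functionals vanish on some nonzero balanced band supported on $[1,s]$. Applying this to the functionals $\lambda^TX_j\lambda$ gives (i), by Theorem 2.1.

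For (ii), choose an arbitrary open ball $B\subset V_j$ for each sample in $\Lambda_j$, $1\le j\le s$, and use instead the functionals

$$X\longmapsto\int_B\mu^TX_j\mu\,d\mu.$$

We obtain a nonzero balanced band $X$ on which they vanish. Keep one maximal run $[b,t]$ of nonzero blocks and replace the other blocks by zero. The result is again such a band.

For $j\in[b,t]$, the nonzero form $\mu^TX_j\mu$ has mean zero on each chosen ball, so it takes both signs there. By Lemma 2.3 the same is true of some nonzero band $G(f)-G(g)$ supported on $[b,t]$, with $f$ retrievable. Hence each ball contains a vector $\mu$ with $|\mu(f)|=|\mu(g)|$. On the intervals outside $[b,t]$, all samples of $f$ and $g$ agree.

Consider the set of choices of vectors that annihilate a nonzero band $G(f)-G(g)$ supported on $[1,s]$, with $f$ retrievable and all coefficients supported in $[2-L,s]$. We have shown that this set is dense. It is semialgebraic by the Tarski–Seidenberg theorem [3]. Its complement therefore has lower dimension, which proves (ii).

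For (iii), integrate $h_X$ over arbitrary subintervals of the $I_j$ instead. By local retrievability and analyticity, $h_X$ vanishes on no subinterval of $I_j$ when $X_j\ne0$. The rest of the density argument is unchanged, and the semialgebraic argument applies when $\Phi_j$ is polynomial. ∎

### 3.2. A characteristic class on a chain of Grassmannians

When $L=2d+1$, a matrix is balanced exactly when its middle eigenvalue is zero. That eigenvalue is an odd continuous function, and the compatible tuples form a space of dimension $Ls$. So in this case Proposition 3.3 follows from the Borsuk–Ulam theorem. In general we fix carriers for all blocks, which makes the problem linear, and then let the carriers vary.

Cohomology is taken with coefficients in $\mathbb F_2$, and $w$ denotes the total Stiefel–Whitney class. Let $\operatorname{Gr}(V)$ be the Grassmannian of $d$-dimensional subspaces of $V$. We recall two standard facts of Schubert calculus, see [12, 19] and, for the passage to real Grassmannians, [4].

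- (S1) Let $x_1,\dots,x_d$ be the Stiefel–Whitney roots of the tautological bundle on $\operatorname{Gr}(\mathbb R^n)$. The Schur polynomials $s_\mu(x)$ with $\mu$ inside the $d\times(n-d)$ rectangle form a basis of the cohomology, and the other Schur polynomials vanish. The Poincaré dual basis is $(s_{\mu^c})$, where $\mu^c$ is the complementary partition.
- (S2) Let $W$ be a bundle of rank $d$ with roots $x$, and let $W'$ be the tautological bundle on $\operatorname{Gr}(\mathbb R^n)$, with roots $y$. By the dual Cauchy identity, the top class of $\operatorname{Hom}(W,\mathbb R^n/W')$ is $\sum_\mu s_\mu(x)s_{\mu^c}(y)$, summed over the same rectangle.

*Proof of Proposition 3.3.* Suppose that there is no such common zero.

**Step 1: a class that must vanish.** Let

$$\mathbb G=\prod_{j=1}^s\operatorname{Gr}(V_j)\times\prod_{j=0}^s\operatorname{Gr}(V_j'),$$

with tautological bundles $W_j$ and $W_j'$. The restrictions $V_j\to V_{j-1}'$ and $V_j\to V_j'$ define a section of

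$$\mathcal H=\bigoplus_{j=1}^s\operatorname{Hom}(W_j,V_{j-1}'/W_{j-1}')\oplus\operatorname{Hom}(W_j,V_j'/W_j').$$

Its zero set $Z$ consists of the chains in which each $W_j$ is mapped into both $W_{j-1}'$ and $W_j'$. Put

$$\mathcal A=\bigoplus_{j=1}^sW_j\odot V_j,\qquad \mathcal C=\bigoplus_{j=1}^sW_j'\odot V_j',\qquad \gamma=w(\mathcal C)/w(\mathcal A).$$

For $\dim V=n$, the exact sequence $0\to\bigwedge^2W\to W\otimes V\to W\odot V\to0$ shows that $W\odot V$ has rank $dn-\binom d2$ and that

$$w(W\odot V)=\frac{\prod_a(1+x_a)^n}{\Theta(x)},\qquad \Theta(x):=\prod_{a<b}(1+x_a+x_b).\tag{3.2}$$

In particular $\operatorname{rank}\mathcal A-\operatorname{rank}\mathcal C=ds$.

Over $Z$ there is a bundle map $\mathcal A\to\mathcal C\oplus\mathbb R^m$. It sends $(X_1,\dots,X_s)$ to the differences $X_j|_{N_j'}-X_{j+1}|_{N_j'}$, where $X_{s+1}=0$, and to the values of the $m$ functionals. Elements of $W_j\odot V_j$ are balanced, so by our assumption the map is injective on every fibre. Its cokernel is a bundle of rank $m-ds<ds$ with total class $\gamma|_Z$. Hence the homogeneous components $\gamma_i$ with $i\ge ds$ vanish on $Z$.

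The algebraic set $Z$ is a deformation retract of a neighbourhood, so these $\gamma_i$ vanish on that neighbourhood. The top class $w_{\rm top}(\mathcal H)$ vanishes on $\mathbb G\setminus Z$. Therefore $\gamma_i\,w_{\rm top}(\mathcal H)=0$ for $i\ge ds$.

Let $\sigma_s\in H^*(\operatorname{Gr}(V_s'))$ be the integral of $\gamma\,w_{\rm top}(\mathcal H)$ over all the other factors of $\mathbb G$. Their total dimension is

$$sd(L-d)+sd(L-1-d)=\operatorname{rank}\mathcal H+ds.$$

So the components with $i<ds$ contribute nothing either, and

$$\sigma_s=0.\tag{3.3}$$

**Step 2: a recursion.** Write $x$ for the roots on $\operatorname{Gr}(\mathbb R^L)$ and $y$ for those on $\operatorname{Gr}(\mathbb R^{L-1})$. Multiplying by the class in (S2), with $n=L-1$, and integrating over one factor defines two linear maps. By (S1) they act on the bases by

$$\mathsf I\,s_\mu(y)=s_\mu(x),\qquad \mathsf P\,s_\mu(x)=s_{\mu-(1,\dots,1)}(y),$$

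where $\mathsf P s_\mu=0$ if $\mu_d=0$. Integrating over $W_0',W_1,W_1',\dots,W_s$ in this order and using (3.2), we obtain $\sigma_s$ from $\sigma_0=1$ by the recursion

$$\sigma_j=\frac{\prod_a(1+y_a)^{L-1}}{\Theta(y)}\ \mathsf P\!\left(\frac{\Theta(x)}{\prod_a(1+x_a)^L}\ \mathsf I\sigma_{j-1}\right).\tag{3.4}$$

Put $\Delta(x)=\prod_{a<b}(x_a+x_b)$, and write $p_1\wedge\dots\wedge p_d=\det(p_a(x_b))$. Since $\Delta s_\mu=\det(x_b^{\mu_a+d-a})$, multiplication by $\Delta$ embeds $H^*(\operatorname{Gr}(\mathbb R^n))$ in $\mathbb F_2[x_1,\dots,x_d]/(x_1^n,\dots,x_d^n)$. Checking on monomials and using multilinearity gives

$$\Delta\alpha=p_1\wedge\dots\wedge p_d\ \Longrightarrow\ \Delta\,\mathsf P\alpha=\pi p_1\wedge\dots\wedge\pi p_d,\qquad \pi p:=\frac{p(y)+p(0)}y.\tag{3.5}$$

**Step 3: solving the recursion.** Let $z=y+y^2$ and $z_a=y_a+y_a^2$. The point of this substitution is the identity

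$$\Delta(z_1,\dots,z_d)=\Delta(y)\Theta(y).$$

The polynomial $y^L+(1+y)^L$ is invariant under $y\mapsto y+1$, so it equals $D(z)$ for a polynomial $D$ with $D(0)=1$. The largest $i<L$ for which $\binom Li$ is odd is $L^*$. Hence $\deg D=L^*/2$.

Let $\mathcal R\subset\mathbb F_2[z]$ be the space of polynomials of degree less than $L^*/2$, and define

$$T:\mathcal R\to\mathcal R,\qquad Tp=\frac{p(z)+p(0)D(z)}z.$$

Since $z\,Tp\equiv p\pmod D$, the map $T$ is injective.

For $\mathbf p=(p_1,\dots,p_d)\in\mathcal R^d$, put $R_{\mathbf p}=\det(p_a(z_b))/\Delta(z_1,\dots,z_d)$. This is a symmetric polynomial in $y_1,\dots,y_d$, and

$$\Delta\,\Theta\,R_{\mathbf p}=p_1(z)\wedge\dots\wedge p_d(z).\tag{3.6}$$

We claim that $\sigma_{j-1}=R_{\mathbf p}$ implies $\sigma_j=R_{T\mathbf p}$.

The right side of (3.6) has degree at most $L-2$ in each variable, and hence so does $\Delta R_{\mathbf p}$. The Schur expansion of $R_{\mathbf p}$ thus involves only partitions inside the $d\times(L-1-d)$ rectangle. So $\mathsf I R_{\mathbf p}$ is the same polynomial in $x$. By (3.4)–(3.6), we get $\Delta\Theta\sigma_j=q_1\wedge\dots\wedge q_d$, where

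$$q_a=(1+y)^{L-1}\,\frac{p_a(z)(1+y)^{-L}+p_a(0)}y=\frac{p_a(z)+p_a(0)(1+y)^L}{y(1+y)}\equiv(Tp_a)(z)\pmod{y^{L-1}}.$$

As $\Theta$ is invertible in cohomology, the claim follows from (3.6).

Finally, since $d\le L^*/2$, we may take $\mathbf p=(1,z,\dots,z^{d-1})$, for which $R_{\mathbf p}=1=\sigma_0$. Then

$$\Delta\Theta\sigma_s=T^s1\wedge T^sz\wedge\dots\wedge T^sz^{d-1}.$$

The factors are linearly independent polynomials in $y$ of degree at most $L-2$. So $\sigma_s\ne0$, which contradicts (3.3). ∎

If $L$ is a power of two, then $D=1$ and $\mathcal R=0$. This is why the proof does not reach those lengths.

### 3.3. Complex sampling functionals

Now allow $\phi$ and the vectors $\lambda$ to be complex, and let $c_k\in\mathbb C^d$. Define Gram bands, retrievability and stability as before, with Hermitian blocks and unitary $U$. The case $d=1$ is ordinary complex phase retrieval.

**Theorem 3.4.** *In this setting, Theorem 3.1(i) and (ii) hold with the right side of (3.1) replaced by $4ds-(L-1)^2$. In particular, for $d=1$, every stable scheme has lower density at least $4$ if $L$ is not a power of two.*

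*Proof.* Put $u\odot v=(uv^*+vu^*)/2$ and use complex subspaces as carriers. Facts (C1) and (C3) are unchanged. Fact (C2) was used only to construct the $u_a$ in Case 2 of Lemma 2.2. There we now get $w\in W_j+i\mathbb Re_j$. Since $e_j\odot ie_j=0$, we may take $w=\sum\alpha_av_a\in W_j$, and we put $u_a(j)=\overline{\alpha_a}$. Lemma 2.3 and Theorem 2.1 follow as before.

In Proposition 3.3 use complex Grassmannians. The $x_a$ are now Chern roots modulo two, of degree $2$, and (S1) and (S2) still hold. The kernel of $W\otimes\overline V\to W\odot V$ is the bundle of skew-Hermitian tensors on $W$. If $W$ splits into line bundles $\ell_a$, this kernel is $\mathbb R^d\oplus\bigoplus_{a<b}\ell_a\otimes\overline{\ell_b}$, whose total class is $\Theta(x)$. So (3.2) and Steps 2 and 3 are unchanged.

In Step 1, the rank difference becomes $2ds$ and the fibre dimension becomes $\operatorname{rank}_{\mathbb R}\mathcal H+2ds$. The proposition therefore holds for $m<4ds$. Vanishing on $N_0'$ costs $(L-1)^2$ real conditions, and the proof of Theorem 3.1 applies. ∎

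## 4. Phaseless sampling at the critical density in shift-invariant and spline spaces

In this section we show that point samples attain the bound of Theorem 3.1. Spline spaces need separate treatment, since they are in general not locally retrievable [8, Example 3.4].

**Theorem 4.1.** *Assume either that $\phi$ is piecewise analytic and $\mathcal S_d(\phi)$ is locally retrievable, or that $\phi=B_L$. Choose $2d$ points in each $I_j$, independently and uniformly. With probability one, the resulting point samples form a stable scheme. Consequently, if $L^*\ge2d$, the least lower density of a stable scheme is exactly $2d$.*

At an arbitrarily small cost in density, the constant in (2.1) can be made uniform and the support restriction removed. Call a finite set $A\subset V_0$ *complete* if no nonzero balanced matrix $K$ satisfies $\lambda^TK\lambda=0$ for all $\lambda\in A$. The vectors $e_k$ and $e_k+e_l$ form one example. The point samples of [8, Theorem 3.1] form another, and for $d=2$ so do the Hermite samples of [8, Theorem 4.1].

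**Corollary 4.2.** *Take a stable scheme from Theorem 4.1, a complete set $A$, and $q\ge2$. Use $A$ on $I_0$ and the given points on $I_1,\dots,I_{q-1}$, and repeat with period $q$. The resulting scheme has density at most $2d+\#A/q$, and it satisfies (2.1) for all $f,g\in\mathcal S_d(\phi)$ with a single constant. In particular it determines every retrievable function.*

*Proof.* Let $X_0,\dots,X_q$ be compatible balanced blocks annihilated by the scheme. Completeness gives $X_0=X_q=0$, and then all blocks vanish by Theorem 2.1. By compactness, the samples on $I_0,\dots,I_q$ control the norm of any compatible balanced blocks on these intervals. The constant is the same in every period. ∎

The proof of Theorem 4.1 is a dimension count in the manner of [1]. Call $j$ *active* for a band $X$ if $h_X\not\equiv0$ on $I_j$, and *null* otherwise.

**Lemma 4.3.** *(a) The balanced bands supported on $[1,s]$ form a semialgebraic set of dimension at most $2ds$.*

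*(b) Let $\phi=B_L$ and $S\subset\{2,\dots,s-1\}$. The bands in (a) for which every $j\in S$ is null form a set of dimension at most $2d(s-\#S)$.*

*Proof of Theorem 4.1.* Suppose that the scheme annihilates a nonzero finitely supported balanced band $X$. In the locally retrievable case, keep one maximal run of nonzero blocks; all its indices are active. In the spline case, the indices of the first and last nonzero blocks are active, by the observation before Theorem 2.1 and its mirror image.

After a translation, $X$ therefore belongs to the cone $\mathcal Y$ of balanced bands supported on $[1,s]$ whose null indices in $[1,s]$ form a given set $S\subset\{2,\dots,s-1\}$. In the first case $S=\emptyset$. There are countably many such cones and translations, so it suffices to treat one.

The active intervals contain $m=2d(s-\#S)$ sampling points, and $\dim\mathcal Y\le m$ by Lemma 4.3. The unit sphere of $\mathcal Y$ is a finite union of smooth manifolds of dimension at most $m-1$. On an active interval, each zero of $h_X$ is a simple zero of $h_X^{(i)}$ for some $i\ge0$. By the implicit function theorem, that simple zero is locally a smooth function of $X$. So the $m$-tuples of points that annihilate some $X\in\mathcal Y$ lie in countably many smooth images of manifolds of dimension at most $m-1$. They form a set of measure zero. Theorems 2.1 and 3.1 complete the proof. ∎

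*Proof of Lemma 4.3.* (a) Apply Lemma 2.2. There are finitely many possibilities for the intervals $[b_a,t_a]$ and for the set of those $a$ with $v_a$ supported in $[b_a,\infty)$. Fix these data. Let $\beta_j$ be the number of such $a$ with $b_a=j$, and let $\tau_j$ be the number of all $a$ with $t_a=j$.

The sequence $v_a$ has $t_a-b_a$ free entries, or $L-1$ fewer if it is supported in $[b_a,\infty)$. Since at most $d$ intervals contain any $j$, the family $v=(v_a)$ ranges over a semialgebraic set of dimension at most

$$\sum_{j=1}^s\big(d-\tau_j-(L-1)\beta_j\big).\tag{4.1}$$

For fixed $v$, the band $X$ lies in the linear space $E_v$ of bands supported on $[1,s]$ with $X_j\in W_j\odot V_j$ for all $j$. We have $\dim E_v=\sum_j\delta_j$, where

$$\delta_j:=\dim\{X_j:\ X\in E_v,\ X_i=0\text{ for all }i<j\}.$$

Such a block has the form $X_j=e_j\odot w$, so $\delta_j\le L$. If $\beta_j=0$, then $e_j\notin W_j$ by Lemma 2.2(c), so $w\in W_j$ and $\delta_j\le d$. In all cases

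$$\delta_j\le d+(L-1)\beta_j.\tag{4.2}$$

Adding (4.1) and (4.2) proves (a).

(b) Use the B-spline basis to identify each $V_j$ with the polynomials of degree less than $L$. For a knot $t$, put $\pi_t=(x-t)^{L-1}$. On an interval $(t,t')$, the last and the first B-spline are multiples of $\pi_t$ and $\pi_{t'}$, respectively. Across a knot $t$, every B-spline changes by a multiple of $\pi_t$. Hence two adjacent blocks are compatible at $t$ exactly when their difference is $\pi_t\odot w$ for some polynomial $w$ of degree less than $L$. This description holds for any sequence of simple knots.

If both intervals at $t$ are null, then $\pi_tw=0$, so the two blocks are equal. Delete all such knots inside the window, and regard $X$ as a band for the B-splines on the remaining knots. This linear change of coordinates preserves $s-\#S$. We may therefore assume that no two elements of $S$ are adjacent.

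Repeat the count in (a), adding to the definition of $E_v$ the linear conditions that every $j\in S$ be null. If $j\in S$, then $X_j=e_j\odot w$ forces $w=0$, so $\delta_j=0$.

Now let $j+1\in S$, and let $(t,t')$ be the $j$-th interval. For the bands that define $\delta_j$ we have

$$X_j=\pi_t\odot w,\qquad X_{j+1}=\pi_t\odot w+\pi_{t'}\odot w',\qquad \pi_tw+\pi_{t'}w'=0.$$

The polynomials $\pi_t$ and $\pi_{t'}$ are coprime and have degree $L-1$, so $w$ is a constant multiple of $\pi_{t'}$. Thus $X_j$ is a multiple of $e_j\odot e_{j-L+1}$, and $\delta_j\le1$. If $\delta_j=1$, then (C2) and Lemma 2.2(c) give $\beta_j+\tau_j\ge1$.

Hence $\delta_j\le\tau_j+(L-1)\beta_j$ for each of the $2\,\#S$ indices with $j\in S$ or $j+1\in S$. Using (4.2) for the other indices and adding (4.1), we bound the dimension by

$$ds+d(s-2\,\#S)=2d(s-\#S).\qquad ∎$$
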